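\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bs}{\boldsymbol{\sigma}}

\title{Asymmetric $k$-center under Local Perturbation Resilience:\\ An Approximation Threshold at Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balcan, Haghtalab, and White showed that asymmetric $k$-center can be solved exactly when the whole input is $2$-perturbation resilient. For inputs on which only some clusters are resilient, they gave an algorithm that separates those clusters and has approximation ratio $O(\log^* n)$. We determine how far this ratio can be improved on instances with an $\alpha$-resilient cluster of at least two points. Here a cluster is $\alpha$-resilient if it belongs to every optimal clustering under every $\alpha$-perturbation.

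For every $\alpha<3$, finding a constant-factor approximation is NP-hard, even if all but $n^{\delta}$ points lie in such clusters, for any fixed $\delta>0$. Ratio $(1-\delta)\log^* n$ is impossible in polynomial time unless $NP\subseteq DTIME(n^{\log\log n})$. At $\alpha=3$ the problem changes: one such cluster gives a $2$-approximation for the entire instance, and no larger $\alpha$ allows a smaller constant unless $P=NP$.

We also show that for $\alpha\geq2$, one such cluster forces the standard linear program to be within a factor $2$ of the optimal radius. So for $2\leq\alpha<3$, the radius can be estimated within a factor $2$, while finding centers within any constant factor is NP-hard.
\end{abstract}

\section{Introduction}

In $k$-center clustering, the task is to choose $k$ of $n$ given points as centers so that every point is close to one of them. With symmetric distances the problem has a $2$-approximation \cite{Gon,HS}. With asymmetric distances the best possible ratio is $\Theta(\log^* n)$, unless $NP\subseteq DTIME(n^{\log\log n})$ \cite{PV,CGH}.

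Beyond worst-case analysis asks which properties of the input remove such barriers. A well-studied candidate is $\alpha$-perturbation resilience \cite{BL}, which says that stretching distances by factors of at most $\alpha$ does not change the optimal clustering. Balcan, Haghtalab, and White \cite{BHW} proved that $\alpha=2$ makes both versions of $k$-center exactly solvable, and that no smaller constant does unless $NP=RP$.

They also argued that an algorithm should remain useful when only part of the data is stable, and studied resilience as a property of a single cluster. Their algorithm for the asymmetric case puts each $2$-resilient cluster inside its own output cluster, and is an $O(\log^* n)$-approximation overall \cite[Theorem 5.2]{BHW}. This ratio matches the worst-case lower bound of Chuzhoy et al.\ \cite{CGH}.

That lower bound, however, does not cover the inputs for which the algorithm was designed. One might try to transfer it by placing a tight cluster far away from a hard instance. But the new cluster is not $2$-resilient. In the hard instance, doubling the radius frees some centers, and a free center can split the new cluster, however far away it is. A resilient cluster with two or more points therefore constrains the whole input. This leads to the question we study: \emph{how well can asymmetric $k$-center be approximated when such a cluster is present?}

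\subsection{Our results and techniques}

Call a cluster \emph{nontrivial} if it has at least two points.\footnote{Singletons must be excluded, since a distant isolated point can be added to any instance and is resilient.} We say a cluster is $\alpha$-resilient if it occurs in every optimal clustering under every $\alpha$-perturbation; Section~\ref{sec:local} compares this wording with earlier ones. Table~\ref{tab} lists our results. They hold whether or not perturbations must obey the triangle inequality.

\paragraph{Hardness for $\alpha<3$.}
Our main result, in Section~\ref{sec:hard}, concerns instances in which all but $n^\delta$ points lie in nontrivial clusters that are $\alpha$-resilient for every $\alpha<3$. We rule out every constant ratio unless $P=NP$, and ratio $(1-\delta)\log^* n$ unless $NP\subseteq DTIME(n^{\log\log n})$. Under the latter assumption, the guarantee of \cite{BHW} is thus optimal up to a constant factor even when almost all of the data is stable.

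The challenge is to build hard instances in which $k$ centers achieve radius $1$ but $k-1$ centers cannot achieve radius $2$. We index the points by plays and strategies of a question-and-answer game. Any $k-1$ strategies of the questioner can be avoided by another strategy, and this produces a point at distance at least $3$ from any $k-1$ centers.

\paragraph{A tight $2$-approximation for $\alpha\geq3$.}
In Section~\ref{sec:alg}, we show that one nontrivial $3$-resilient cluster makes the first phase of the algorithm of \cite{BHW} a $2$-approximation for the whole instance. Improving on $2$ is NP-hard for every $\alpha$. So the symmetric and asymmetric problems, which are equally easy under global $2$-resilience, remain far apart under local resilience for all $\alpha<3$, and the value $3$ is exact.

\paragraph{Estimating the radius.}
In Section~\ref{sec:lp}, we show that one nontrivial $\alpha$-resilient cluster, with $\alpha>1$, bounds the integrality gap of the standard linear program by $\max\{2,2/(\alpha-1)\}$. For $2\leq\alpha<3$, this relaxation has gap at most $2$ and yet cannot be rounded within any constant factor in polynomial time, unless $P=NP$.

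\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c||c|c|l|}
\hline
\textbf{Resilience} & \textbf{Finding centers} & \textbf{Estimating the radius} & \textbf{Theorems}\\\hline\hline
$1<\alpha<2$ & $\Theta(\log^* n)$ & between $2$ and $2/(\alpha-1)$ & \ref{thm:main}, \ref{thm:two}, \ref{thm:lp}\\\hline
$2\leq\alpha<3$ & $\Theta(\log^* n)$ & $2$ & \ref{thm:main}, \ref{thm:two}, \ref{thm:lp}\\\hline
$\alpha\geq3$ & $2$ & $2$ & \ref{thm:alg}, \ref{thm:two}\\\hline
\end{tabular}
\caption{Best polynomial-time ratios for asymmetric $k$-center with a nontrivial $\alpha$-resilient cluster. The $O(\log^* n)$ upper bound is from \cite{PV,BHW}. The $\Omega(\log^* n)$ bounds assume $NP\not\subseteq DTIME(n^{\log\log n})$, and the other lower bounds assume $P\neq NP$.}
\label{tab}
\end{table}

\subsection{Related work}

\paragraph{Asymmetric $k$-center.}
Panigrahy and Vishwanathan \cite{PV} gave an $O(\log^* n)$-approximation, and Archer \cite{Arc} improved it to $O(\log^* k)$. The linear program has worst-case gap at least $(1-o(1))\log^* n$ \cite{HKK}. The closest work to ours is the $\log^* n-O(1)$ hardness result of Chuzhoy et al.\ \cite{CGH}. From it we take the idea of stacking hard covering instances in layers and following an uncovered set through them. For $\alpha<2$, hardness with a resilient cluster follows from their instances, by guessing the least $k$ that gives radius $1$ and adding a distant pair of points. This fails at $\alpha=2$, because the centers of one layer then make those of the next redundant. The new range in our lower bound is $2\leq\alpha<3$. Our individual layers follow the usual route from label cover to set cover \cite{LY,Fei}.

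\paragraph{Perturbation resilience.}
Center-based clustering was solved exactly under global resilience for $\alpha=3$ \cite{ABS}, then $\alpha=1+\sqrt2$ \cite{BLi}, and then $\alpha=2$ \cite{AMM}. Chekuri and Gupta \cite{CG} proved that the linear program for asymmetric $k$-center is exact under global $2$-resilience, and noted that global resilience rules out a spare center. Lemma~\ref{lem:basic}(2) and Theorem~\ref{thm:lp} are counterparts of these facts for a single cluster. Local resilience was introduced by Balcan and White \cite{BW}, whose results were incorporated into \cite{BHW}.

\paragraph{Separation and estimation.}
Ostrovsky et al.\ \cite{ORSS} studied $k$-means instances on which $k-1$ centers cost much more than $k$. Our results also settle the asymmetric $k$-center version of this condition: if the two radii have ratio at least $3$ the hardness persists, and if the ratio exceeds $3$ there is a $2$-approximation. Gaps between estimating an optimum and finding a solution were studied in general by Feige and Jozeph \cite{FJ}. The gap we obtain is for a promise problem.

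\section{Preliminaries and basic properties}

An instance consists of a set $S$ of $n$ points, an integer $1\leq k<n$, and a distance function $d$. The function is nonnegative, vanishes exactly on the diagonal, and satisfies $d(u,w)\leq d(u,v)+d(v,w)$. For $X\subseteq S$, let $d(X,v)=\min_{x\in X}d(x,v)$. The \emph{radius} of $X$ is $\max_v d(X,v)$. We write $r_j$ for the least radius of $j$ centers, with $r_0=\infty$, and put $r^*=r_k>0$.

A \emph{Voronoi partition} of $X$ assigns each point to a nearest center, with ties broken in any way. Each of its clusters contains exactly one center. An \emph{optimal clustering} is a Voronoi partition of $k$ distinct centers of radius $r^*$. We fix one, $C_1,\dots,C_k$, with centers $c_1,\dots,c_k$.

Given a digraph and a number $M\geq1$, its \emph{$M$-truncated distance} from $u$ to $v$ is the smaller of $M$ and the length of a shortest path from $u$ to $v$. This is a distance function. The \emph{density} of a subset of a finite set is the fraction of elements it contains. Logarithms are in base $2$.

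\subsection{Local perturbation resilience}\label{sec:local}

An \emph{$\alpha$-perturbation} is a function $d'$ with $d\leq d'\leq\alpha d$. It is \emph{metric} if it satisfies the directed triangle inequality.

\begin{definition}
A cluster $C$ is \emph{$\alpha$-perturbation resilient} ($\alpha$-PR) if it belongs to every optimal clustering under every $\alpha$-perturbation. It is \emph{$\alpha$-MPR} if this holds for every metric $\alpha$-perturbation.
\end{definition}

This is the definition of \cite{BW} with ties made explicit. The wording in \cite{BHW} also calls the perturbed optimal clustering unique. We do not impose that on the other clusters, because it would make the condition global. Indeed, the perturbations form a convex set, and those for which a given partition is optimal form a closed subset. Uniqueness would make these finitely many subsets disjoint, so by connectedness only one could be nonempty.

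Our lower bounds use $\alpha$-PR clusters. Our algorithms need only an $\alpha$-MPR cluster, and use it through the following condition.

\begin{definition}
An instance is \emph{$\alpha$-separated} if $r_{k-1}>\alpha r^*$.
\end{definition}

The first part of the next lemma is Theorem 5.1 of \cite{BHW}. We include a proof because the second part uses the same perturbation.

\begin{lemma}\label{lem:basic}
Let $C$ be an $\alpha$-MPR cluster.
\begin{enumerate}
\item Every Voronoi partition of $k$ centers of radius at most $\alpha r^*$ contains $C$.
\item If $|C|\geq2$, then the instance is $\alpha$-separated.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f(x)=\max\{x,\min\{\alpha x,\alpha r^*\}\}$. This function is nondecreasing, and $f(x)/x$ is nonincreasing with values in $[1,\alpha]$. Hence $f$ is subadditive, and $d'=f\circ d$ is a metric $\alpha$-perturbation. A set of radius $r$ under $d$ has radius $f(r)$ under $d'$. So the optimal sets under $d'$ are exactly the sets of $k$ centers with radius at most $\alpha r^*$ under $d$. A nearest center under $d$ is also nearest under $d'$, which proves part 1.

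For part 2, suppose $|X|=k-1$ and $X$ has radius at most $\alpha r^*$. For every $y\notin X$, the set $X\cup\{y\}$ is optimal under $d'$, so it contains exactly one point of $C$. If $X$ met $C$, a suitable $y$ would give at least two such points. So $X$ misses $C$, and every $y\notin X$ lies in $C$. That is, $X=S\setminus C$.

Now fix $y\in C$. Some point $v$ has $d(X\cup\{y\},v)\geq r^*$, and necessarily $v\in C\setminus\{y\}$. Then $d'(y,v)\geq\alpha r^*\geq d'(X,v)$. Thus some optimal clustering under $d'$ assigns $v$ to a center in $X$, which separates $v$ from $y$. This contradicts the resilience of $C$.
\end{proof}

\section{Hardness under local $\alpha$-perturbation resilience for $\alpha<3$}\label{sec:hard}

In this section we prove the main theorem.

\begin{theorem}\label{thm:main}
Fix $0<\delta<1$. Consider the asymmetric $k$-center instances in which $r_{k-1}\geq3r^*$ and all but at most $n^\delta$ points lie in nontrivial clusters that are $\alpha$-PR for every $1\leq\alpha<3$. On these instances, no polynomial-time algorithm finds $k$ centers of radius at most
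\begin{enumerate}
\item $\beta r^*$, for any constant $\beta$, unless $P=NP$;
\item $(1-\delta)(\log^* n)\,r^*$, for all large $n$, unless $NP\subseteq DTIME(n^{\log\log n})$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof idea.}
From a formula $\varphi$, we first build a digraph $H$ with $h$ layers and choose a budget $k_0$. If $\varphi$ is unsatisfiable, then any $k_0$ nodes leave some node at distance at least $h$. We then build a larger digraph $G$ whose paths project to walks in $H$, so that $G$ inherits this lower bound.

The purpose of $G$ is to leave no spare center at radius $2$. It contains \emph{guards}, such that any $k_0-1$ centers are at distance at least $3$ from some guard. We cannot afford a guard for each set of centers. Moreover, when $\varphi$ is satisfiable, every guard must be covered by a solution that the reduction does not know.

A game meets both requirements. A questioner asks for the values of $h$ variables, one for each layer, and each point of $G$ carries a strategy of the questioner. For fixed $h$ there are only constantly many sequences of answers, so there are polynomially many strategies. The intended centers correspond to the plays in which all answers are honest, and every strategy has such a play.

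\medskip\noindent\textbf{Formal analysis.}
Throughout, $\varphi$ is a 3-CNF formula of size $m\geq2$. We use one external result: the PCP theorem with parallel repetition, in Feige's regular form.

\begin{fact}[Label cover \cite{AS,ALMSS,Raz,Fei}]\label{fact:lc}
There is a constant $0<\kappa\leq1$ with the following property. Given $\varphi$ and an integer $\ell\geq1$, one can construct in time $m^{O(\ell)}$ a bipartite graph $(U,V,E)$ with all degrees $3^\ell$ in $U$ and $5^\ell$ in $V$, label sets $A$ and $B$ of sizes $7^\ell$ and $2^\ell$, and maps $\psi_{uv}:A\to B$ for $uv\in E$. Labels $a_u\in A$ and $b_v\in B$ \emph{satisfy} $uv$ if $\psi_{uv}(a_u)=b_v$. If $\varphi$ is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a $2^{-\kappa\ell}$ fraction of them.
\end{fact}

\subsection{A single layer}

We need a covering problem with $N$ variables, each taking one of $q$ values. Its constraints come in groups of $N$. In the satisfiable case, each group is covered by the variables in a one-to-one fashion.

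\begin{lemma}\label{lem:layer}
Let $q\geq2$ be a power of two and let $0<\eta\leq1$. There are a power of two $q'$ and a number $0<\eta'\leq1$, depending only on $q$ and $\eta$, with $q',1/\eta'\leq2^{(q/\eta)^{O(1)}}$, for which the following holds. In time polynomial in $m^{\log(q/\eta)}$ and $q'$, one can construct an integer $N\leq m^{O(\log(q/\eta))}$ and sets
\[
K(j,\tau)\subseteq[N]\times[q],\qquad (j,\tau)\in[N]\times[q'],
\]
such that:
\begin{enumerate}
\item If $\varphi$ is satisfiable, there are a map $w:[N]\to[q]$ and permutations $\pi_\tau$ of $[N]$ with $(j,w(j))\in K(\pi_\tau(j),\tau)$ for all $j$ and $\tau$.
\item If $\varphi$ is unsatisfiable, every $W\subseteq[N]\times[q]$ of density at least $\eta$ contains $K(j,\tau)$ for at least an $\eta'$ fraction of the pairs $(j,\tau)$.
\end{enumerate}
\end{lemma}

Both properties persist if $q'$ is replaced by a multiple, by repeating every $\tau$ equally often.

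\begin{proof}
Put $L=2q/\eta$. Apply Fact~\ref{fact:lc} with the least $\ell$ such that $2^{-\kappa\ell}\leq\eta/(4L)$. Then $q\leq2^\ell\leq(q/\eta)^{O(1)}$.

\emph{Variables.}
View $A$ as a subset of the field $\F$ with $8^\ell$ elements, and fix a map $\theta:\F\to[q]$ whose preimages have equal sizes. For $g=(\lambda,\mu)\in\F^2$, write $g(a)=\theta(\lambda a+\mu)$. For random $g$, the values $g(a)$, $a\in A$, are uniform and pairwise independent. Identify $[N]$ with $U\times\F^2$, and encode the label $a$ of a vertex $u$ by
\[
Y(u,a)=\{((u,g),g(a)):g\in\F^2\}\subseteq[N]\times[q].
\]

\emph{Sets.}
The \emph{block} of $v\in V$ is $J_v=\{u:uv\in E\}\times\F^2$, of size $320^\ell$. Call a subset of $J_v\times[q]$ \emph{invalid at $v$} if there is $b\in B$ such that every neighbor $u$ of $v$ has a label $a$ with $\psi_{uv}(a)=b$ and with $Y(u,a)$ disjoint from the subset. Otherwise call it \emph{valid at $v$}. This can be tested in time $2^{O(\ell)}$.

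Each $v$ shares a neighbor with fewer than $15^\ell$ other vertices of $V$. So we can greedily color $V$ with $16^\ell$ colors in such a way that blocks of the same color are disjoint. Fix an order on each block. A \emph{pattern} $P\subseteq[320^\ell]\times[q]$ then describes a set $P_v\subseteq J_v\times[q]$ for each $v$. Let $\tau$ range over all pairs $(\chi,P)$ of a color and a pattern, and set
\[
q'=16^\ell\cdot2^{320^\ell q},\qquad \eta'=\frac{\eta}{4\cdot320^\ell q'}.
\]
For $\tau=(\chi,P)$, call $v$ \emph{active} if it has color $\chi$ and $P_v$ is valid at $v$. If $j$ is the first element of the block of an active $v$, put $K(j,\tau)=P_v$. For every other $j$, put $K(j,\tau)=[N]\times[q]$. The stated size and time bounds follow from the bound on $2^\ell$.

\emph{Part 1.}
Take a labeling that satisfies all edges, and let $w(u,g)=g(a_u)$. Fix $\tau=(\chi,P)$. For each active $v$, validity implies that $P_v$ meets $Y(u,a_u)$ for some neighbor $u$. So $(j,w(j))\in P_v$ for some $j\in J_v$. Let $\pi_\tau$ exchange this $j$ with the first element of $J_v$, for each active $v$, and fix all other elements. Active blocks are disjoint, so this is a permutation. The required containment holds at the first element of each active block by the choice of $j$. At all other positions it holds because the set is $[N]\times[q]$.

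\emph{Part 2.}
Let $U'$ consist of the $u$ for which $W$ has density at least $\eta/2$ within $\{u\}\times\F^2\times[q]$. By averaging, $|U'|\geq\eta|U|/2$. Define
\[
\Lambda_u=\{a\in A:Y(u,a)\cap W=\emptyset\}.
\]
We claim that $|\Lambda_u|\leq L$ for $u\in U'$. Assume $\Lambda_u\neq\emptyset$, and let $\xi(g,\sigma)$ count the $a\in\Lambda_u$ with $g(a)=\sigma$. For fixed $\sigma$ and random $g$, this count has mean $|\Lambda_u|/q$ and variance at most its mean. By Chebyshev's inequality, it is zero with probability at most $q/|\Lambda_u|$. It is zero whenever $((u,g),\sigma)\in W$. Hence $\eta/2\leq q/|\Lambda_u|$, which proves the claim.

Call $v$ \emph{good} if $W\cap(J_v\times[q])$ is valid at $v$. Suppose fewer than $\eta|V|/4$ vertices are good. By regularity, more than an $\eta/4$ fraction of the edges join $U'$ to a vertex that is not good. Give each such vertex a label $b$ witnessing invalidity. Give each $u\in U'$ a uniformly random label from $\Lambda_u$ if that set is nonempty, and label the remaining vertices arbitrarily. Each of these edges is satisfied with probability at least $1/L$. So some labeling satisfies more than an $\eta/(4L)$ fraction of all edges, contradicting Fact~\ref{fact:lc}.

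Each good $v$ gives a pair $(j,\tau)$ with $K(j,\tau)\subseteq W$: take the first element of $J_v$, the color of $v$, and the pattern of $W\cap(J_v\times[q])$. Distinct vertices give distinct pairs. Since $|V|/N=(3/320)^\ell$, these pairs form a fraction at least $\eta|V|/(4Nq')\geq\eta'$ of all pairs.
\end{proof}

\subsection{The layered graph}

Fix an integer $h\geq3$. Let $\eta_1=1/2$, and let $q_1$ be the least power of two that is at least $2h$. For $t=1,\dots,h-1$, apply Lemma~\ref{lem:layer} with $q=q_t$ and $\eta=\eta_t/2$. With the resulting $q'$ and $\eta'$, set
\[
\eta_{t+1}=\eta_t\eta'/4,\qquad
q_{t+1}=\text{the least power of two that is at least }\max\{q',\,h/\eta_{t+1}\}.
\]
Since $q_{t+1}$ is a multiple of $q'$, we obtain an integer $N_t$ and sets $K_t(j,\tau)\subseteq[N_t]\times[q_t]$ indexed by $[N_t]\times[q_{t+1}]$. Finally, put
\[
N_h=1,\qquad J=[N_1]\times\dots\times[N_h],\qquad k_0=h|J|.
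\]

The digraph $H$ has $h$ layers. Layer $t$ consists of the nodes $(t,\bj,\sigma)$ with $\bj\in J$ and $\sigma\in[q_t]$. There are three kinds of arcs:
\begin{itemize}
\item a \emph{loop} at every node;
\item a \emph{reset arc} from every node to every node of layer $1$;
\item a \emph{forward arc} from $(t,\bj,\sigma)$ to $(t+1,\bj',\tau)$ whenever $\bj$ and $\bj'$ agree outside coordinate $t$ and $(j_t,\sigma)\in K_t(j'_t,\tau)$.
\end{itemize}

\begin{lemma}\label{lem:H}
If $\varphi$ is unsatisfiable, then for every set $X$ of at most $k_0$ nodes, some node of $H$ is at distance at least $h$ from $X$.
\end{lemma}

\begin{proof}
Let $W_t$ be the set of nodes in layer $t$ at distance at least $t$ from $X$. We show by induction that $W_t$ has density at least $\eta_t$ in its layer. The density of $X$ in layer $t$ is at most $h/q_t\leq\eta_t$. Since $\eta_1=1/2$, this proves the case $t=1$.

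For the inductive step, split layers $t$ and $t+1$ into fibers by fixing all coordinates of $\bj$ except the $t$-th. In at least an $\eta_t/2$ fraction of the fibers, $W_t$ has density at least $\eta_t/2$. Apply Lemma~\ref{lem:layer}(2) in each of them. We find that at least an $\eta_t\eta'/2=2\eta_{t+1}$ fraction of the nodes in layer $t+1$ receive forward arcs only from $W_t$. After removing $X$, at least an $\eta_{t+1}$ fraction remains. A shortest path from $X$ to a remaining node must end with a forward arc, so it has length at least $t+1$. This completes the induction, and in particular $W_h\neq\emptyset$.
\end{proof}

\subsection{Removing spare centers}

Consider a game whose rounds are numbered $h,h-1,\dots,1$ and are played in that order. In round $t$, the \emph{questioner} asks a question $j_t\in[N_t]$, and then the \emph{responder} gives an answer $\sigma_t\in[q_t]$. After round $1$, the questioner names a layer $s\in[h]$. A \emph{play} is a triple $p=(\bj,\bs,s)$ recording all these moves. It determines a node
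\[
\nu(p)=(s,\bj,\sigma_s)
\]
of $H$.

A \emph{strategy} is a deterministic rule giving each move of the questioner as a function of the earlier answers. We identify a strategy with the set of plays that it can produce. This set has one play for each of the $Q=q_1\cdots q_h$ answer sequences, so there are at most $k_0^Q$ strategies.

\begin{lemma}\label{lem:avoid}
For every family of at most $k_0-1$ strategies, there is a strategy disjoint from all of them.
\end{lemma}

\begin{proof}
During a play, call a member of the family \emph{alive} if it would have made all of the questioner's moves so far. At each turn, let the questioner choose the first move among those prescribed by the fewest alive members. A turn with $N$ options divides the number of alive members by at least $N$. So, whatever the answers are, the number alive at the end is at most $(k_0-1)/(N_h\cdots N_1h)<1$. The resulting play belongs to no member of the family.
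\end{proof}

Now we define the digraph $G$. It has a \emph{candidate} $(p,T)$ for every strategy $T$ and every play $p\in T$, and a \emph{guard} $z_T$ for every strategy $T$. Its arcs are
\begin{align*}
(p,T)&\to(p',T') &&\text{if $p'\in T$ and $H$ has an arc from $\nu(p)$ to $\nu(p')$,}\\
(p,T)&\to z_{T'} &&\text{if $p\in T'$.}
\end{align*}
Guards have no outgoing arcs. The number of points in $G$ is $n_0\leq(Q+1)k_0^Q$.

\begin{lemma}\label{lem:G}
The digraph $G$ has the following properties.
\begin{enumerate}
\item Every set of at most $k_0-1$ points has radius at least $3$.
\item If $\varphi$ is unsatisfiable, every set of at most $k_0$ points has radius at least $h$.
\item If $\varphi$ is satisfiable, some set of $k_0$ points has radius $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part 1.}
Let $|X|\leq k_0-1$. Each point of $X$, whether a candidate or a guard, carries one strategy. By Lemma~\ref{lem:avoid}, some strategy $T^*$ is disjoint from all of these. Since $T^*$ is nonempty, $z_{T^*}\notin X$. An arc $(p,T)\to z_{T^*}$ would give $p\in T\cap T^*$. A path $(p,T)\to(p',T')\to z_{T^*}$ would give $p'\in T\cap T^*$. Neither is possible for $(p,T)\in X$, so $z_{T^*}$ is at distance at least $3$ from $X$.

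\emph{Part 2.}
Let $|X|\leq k_0$. By Lemma~\ref{lem:H}, some node of $H$ is at distance at least $h$ from $\{\nu(p):(p,T)\in X\}$. This node equals $\nu(p')$ for some play $p'$, and $p'$ belongs to a strategy $T'$ that ignores the answers. A path from $X$ to $(p',T')$ consists of candidates, and $\nu$ maps it to a walk of the same length in $H$. Its length is therefore at least $h$.

\emph{Part 3.}
For $t<h$, let $w_t$ and $\pi_{t,\tau}$ be given by Lemma~\ref{lem:layer}(1), and set $w_h(1)=1$. An answer in round $t$ is \emph{honest} if it is the value of $w_t$ on the question asked in that round. Otherwise it is a \emph{lie}.

For $t\in[h]$ and $\bj\in J$, let $p_{t,\bj}$ be the play with questions $\bj$, honest answers, and named layer $t$. Define the strategy $T_{t,\bj}$ as follows. In each round $i\neq t$, it asks $j_i$. Its other two moves are:
\begin{itemize}
\item If there was a lie in one of the rounds $h,\dots,t+1$, it asks $\pi_{t,\sigma_{t+1}}(j_t)$ in round $t$, and names layer $t+1$ at the end.
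\item Otherwise, it asks $j_t$ in round $t$. At the end it names layer $t$ if the answer in round $t$ was honest, and layer $1$ if that answer was a lie.
\end{itemize}
The first alternative cannot occur for $t=h$, and each move depends only on earlier answers. So this is a strategy, and it contains $p_{t,\bj}$. We take as centers the $k_0$ candidates $x_{t,\bj}=(p_{t,\bj},T_{t,\bj})$.

Running any strategy $T$ against honest answers produces some $p_{t,\bj}$, and then $x_{t,\bj}\to z_T$. So all guards are covered. Now consider a candidate $(p',T')$ with $p'=(\bj',\bs,s)$. Let $i$ be the largest index of a round in which $p'$ has a lie, with $i=0$ if there is none.

Case 1: $i<s$. Rounds $h,\dots,s$ are honest, so $p'\in T_{s,\bj'}$ and $\nu(p')=\nu(p_{s,\bj'})$. The loop at this node gives $x_{s,\bj'}\to(p',T')$.

Case 2: $i\geq s=1$. The first lie is told in round $i$, so $p'\in T_{i,\bj'}$. Since $\nu(p')$ is in layer $1$, a reset arc gives $x_{i,\bj'}\to(p',T')$.

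Case 3: $i\geq s\geq2$. Let $t=s-1$, and obtain $\bj$ from $\bj'$ by replacing coordinate $t$ with $j_t=\pi_{t,\sigma_s}^{-1}(j'_t)$. Run $T_{t,\bj}$ against the answers $\bs$. It agrees with $p'$ in rounds $h,\dots,t+1$, and these include the lie in round $i$. So it asks $j'_t$ in round $t$, asks the remaining questions of $\bj'$, and names layer $s$. Thus $p'\in T_{t,\bj}$. By Lemma~\ref{lem:layer}(1), $(j_t,w_t(j_t))\in K_t(j'_t,\sigma_s)$, so there is a forward arc from $\nu(p_{t,\bj})$ to $\nu(p')$. Hence $x_{t,\bj}\to(p',T')$.
\end{proof}

Since $G$ has no spare center at radius $2$, we can now attach resilient clusters to it.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Add to $G$ a collection of $n_1=n_0^{\lceil1/\delta\rceil}$ disjoint pairs of new points. The two points of a pair have arcs to each other and no other incident arcs. Let $d$ be the $h$-truncated distance, and let $k=k_0+n_1$. There are $n=n_0+2n_1$ points, and only $n_0\leq n^\delta$ of them lie outside the pairs.

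A set of radius less than $h$ must meet every pair. So Lemma~\ref{lem:G} gives $r_{k-1}\geq3$. It also gives $r^*=1$ if $\varphi$ is satisfiable, and $r^*=h$ otherwise.

\emph{Resilience.}
Suppose $\varphi$ is satisfiable, and let $d'$ be an $\alpha$-perturbation with $\alpha<3$. In an optimal clustering under $d'$, each point is at $d'$-distance at most $\alpha$ from its center, and hence at $d$-distance less than $3$. Since $h\geq3$, every cluster lies within $G$ or within a single pair. By Lemma~\ref{lem:G}(1), at least $k_0$ centers lie in $G$. Each pair therefore has exactly one center and forms a cluster. So every pair is $\alpha$-PR, and the instance satisfies the promise of the theorem.

Given an algorithm whose ratio under this promise is less than $h$, run it on our instance up to its time bound. Accept if it returns $k$ centers of radius less than $h$. This decides whether $\varphi$ is satisfiable. It remains to bound the time of the reduction.

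\emph{Part 1.}
Take a constant integer $h>\max\{\beta,2\}$. All $q_t$ and $\eta_t$ are then constants, so $Q$ is constant and $k_0$ is polynomial in $m$. We list the strategies by listing all $k_0^Q$ maps from answer sequences to $J\times[h]$ and keeping those in which every move depends only on earlier answers. The whole reduction takes polynomial time.

\emph{Part 2.}
Let $y_t=q_t/\eta_t$. We have $y_1\leq8h$ and $y_t\geq h$ for all $t$. By Lemma~\ref{lem:layer} and the choice of parameters, $y_{t+1}\leq2^{y_t^c}$ for an absolute integer $c\geq1$. The numbers $R_t=2c\,y_t^c$ thus satisfy $R_1=h^{O(1)}$ and $R_{t+1}\leq2^{R_t}$. It follows that
\[
\log^* y_t\leq h+\log^* h+O(1)\qquad\text{for all }t\leq h.
\]
Choose $h=\lfloor(1-\delta/2)\log^* m\rfloor$. For large $m$, the right side is at most $\log^* m-5$, so $h$ and all $y_t$ are at most $R=\log\log\log\log m$. Hence $Q\leq R^R$ and $k_0\leq m^{O(R^2)}$. Both $n$ and the time of the reduction are at most
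\[
m^{O(R^{R+2})}=m^{o(\log\log m)}.
\]
In particular $\log^* n\leq\log^* m+1$, so $(1-\delta)\log^* n<h$ for large $m$. The algorithm would then decide 3SAT in time $m^{o(\log\log m)}$, which implies $NP\subseteq DTIME(n^{\log\log n})$.
\end{proof}

\section{Asymmetric $k$-center under local $3$-perturbation resilience}\label{sec:alg}

In this section we show that the constant $3$ in Theorem~\ref{thm:main} is exact. We first give a $2$-approximation, and then show that the factor $2$ cannot be reduced.

\subsection{One resilient cluster gives a $2$-approximation}

For a guessed radius $r$, write $u\to v$ if $d(u,v)\leq r$. Following \cite{PV}, a point $v$ is a \emph{center-capturing vertex} (CCV) if $u\to v$ implies $v\to u$. Algorithm~\ref{alg} is the first phase of \cite[Algorithm 3]{BHW}, with the CCVs taken in any order. Our analysis uses an exchange of centers at radius $3r^*$, which also appears in \cite[Section 6]{BHW}.

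\begin{algorithm}[h]
\caption{\textsc{Asymmetric $k$-center on $3$-separated instances}}\label{alg}
For each value $r$ taken by $d$:
\begin{enumerate}
\item Start with $X_r=\emptyset$ and all points unmarked.
\item While some CCV $v$ is unmarked, add $v$ to $X_r$ and mark every point $v'$ for which some $u$ has $u\to v$ and $u\to v'$.
\end{enumerate}
Among the sets $X_r$ of size $k$, return one of least radius, together with a Voronoi partition.
\end{algorithm}

\begin{theorem}\label{thm:alg}
Suppose the instance has a nontrivial $3$-MPR cluster, or more generally is $3$-separated. Then Algorithm~\ref{alg} returns $k$ centers of radius at most $2r^*$ in polynomial time. Its output contains every $2$-MPR cluster exactly.
\end{theorem}

\begin{proof}
Each chosen point marks itself, so the running time is polynomial. By Lemma~\ref{lem:basic}(2), we may assume $r_{k-1}>3r^*$. It follows that
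\begin{equation}\label{eq:sep}
\text{no point $u$ has $d(u,c_i)\leq2r^*$ and $d(u,c_j)\leq2r^*$ with $i\neq j$,}
\end{equation}
since replacing $c_i$ and $c_j$ by $u$ would give radius at most $3r^*$. Consider the iteration $r=r^*$.

First, every $c_i$ is a CCV. If $u\to c_i$ and $u\in C_j$, then $d(c_j,c_i)\leq2r^*$. Applying \eqref{eq:sep} to the point $c_j$ gives $j=i$, and so $c_i\to u$.

Next, suppose the algorithm picks $v\in C_i$. Since $c_i\to v$, it marks all of $C_i$. Since $v$ is a CCV, we have $v\to c_i$, so all of $C_i$ is within distance $2r^*$ from $v$. It marks no center $c_j$ with $j\neq i$, because $u\to v\to c_i$ and $u\to c_j$ would violate \eqref{eq:sep}.

So at most one point is picked from each cluster, and $c_i$ remains an unmarked CCV until a point of $C_i$ is picked. Therefore $X_{r^*}$ has exactly $k$ points and radius at most $2r^*$. The last statement follows from Lemma~\ref{lem:basic}(1).
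\end{proof}

\subsection{The factor $2$ is tight}

A standard reduction from satisfiability already leaves no spare center at any bounded radius.

\begin{theorem}\label{thm:two}
For every fixed $\alpha\geq1$, it is NP-hard to distinguish $r^*=1$ from $r^*=2$ among asymmetric $k$-center instances with a nontrivial $\alpha$-PR cluster.
\end{theorem}

\begin{proof}
Take a 3-CNF formula with $k-1$ variables. For each variable, create its two literals with arcs in both directions. Create one additional pair of the same kind. For each clause, create a point with an arc from each of its literals. Use the $M$-truncated distance for an integer $M>2\alpha$.

No arc enters a pair from outside. So $k$ centers of radius less than $M$ must consist of one point from each of the $k$ pairs. Such a choice has radius $1$ if the chosen literals satisfy the formula, and radius $2$ otherwise.

In either case, the optimal radius under an $\alpha$-perturbation is at most $2\alpha<M$. Every optimal solution therefore has exactly one center in the additional pair, and its cluster is that pair. So this pair is $\alpha$-PR.
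\end{proof}

\section{Estimating the radius under local perturbation resilience}\label{sec:lp}

In the reduction of Section~\ref{sec:hard}, we established resilience only for satisfiable formulas. That is enough to show that good centers are hard to find. We now show that it cannot be arranged for unsatisfiable formulas as well, unless $P=NP$, because resilience makes the optimal radius easy to estimate.

Let $\rho$ be the least value taken by $d$ for which the standard relaxation
\[
\sum_{u\in S}x_u\leq k,\qquad \sum_{u:\,d(u,v)\leq\rho}x_u\geq1\quad\text{for all }v\in S,\qquad x\geq0
\]
is feasible. It can be computed in polynomial time.

\begin{theorem}\label{thm:lp}
Let $\alpha>1$. If the instance has a nontrivial $\alpha$-MPR cluster, or more generally is $\alpha$-separated, then
\[
\rho\leq r^*\leq\max\Big\{2,\frac{2}{\alpha-1}\Big\}\,\rho.
\]
\end{theorem}

\begin{proof}
The optimal centers give a feasible solution at radius $r^*$, so $\rho\leq r^*$. By Lemma~\ref{lem:basic}(2), the instance is $\alpha$-separated. If $2\rho>(\alpha-1)r^*$, we are done. So assume $2\rho+r^*\leq\alpha r^*$, and let $x$ be feasible at radius $\rho$, with support $Z$.

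The sets $I_i=\{u:d(u,c_i)\leq2\rho\}$ are pairwise disjoint, since a point in two of them could replace both centers at radius $2\rho+r^*$. Each $I_i$ has $x$-mass at least $1$, and the total mass is at most $k$. So each has mass exactly $1$, and the sets $Z_i=Z\cap I_i$ partition $Z$. The constraint at $c_i$ needs all the mass of $I_i$, so $d(z,c_i)\leq\rho$ for every $z\in Z_i$.

Now fix $z\in Z_i$. Every $u$ with $d(u,z)\leq\rho$ lies in $I_i$. So the constraint at $z$ also needs all the mass of $I_i$, which means that $d(z',z)\leq\rho$ for all $z'\in Z_i$.

Choose one point from each $Z_i$. These $k$ points cover $Z$ within distance $\rho$, and $Z$ covers $S$ within distance $\rho$. Hence $r^*\leq2\rho$.
\end{proof}

The proof uses the unknown optimal centers to partition $Z$, so it does not give a rounding algorithm. By Theorem~\ref{thm:main}, for $\alpha<3$ no polynomial-time rounding achieves a constant factor unless $P=NP$.

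\section{Conclusion}

Global resilience makes asymmetric $k$-center easy at $\alpha=2$. With only a nontrivial resilient cluster, the threshold for constant-factor approximation is $\alpha=3$, assuming $P\neq NP$. Below it, the $O(\log^* n)$ guarantee of Balcan, Haghtalab, and White is asymptotically optimal unless $NP\subseteq DTIME(n^{\log\log n})$, even when nearly every point lies in a resilient cluster. From $\alpha=3$ on, a single such cluster gives the optimal ratio $2$. The entry of Table~\ref{tab} that remains open is the best factor for estimating the radius when $1<\alpha<2$.

\begin{thebibliography}{99}\small
\bibitem{AMM} H. Angelidakis, K. Makarychev, and Y. Makarychev. Algorithms for stable and perturbation-resilient problems. \emph{STOC}, 2017.
\bibitem{Arc} A. Archer. Two $O(\log^* k)$-approximation algorithms for the asymmetric $k$-center problem. \emph{IPCO}, 2001.
\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM} 45(3), 1998.
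\bibitem{AS} S. Arora and S. Safra. Probabilistic checking of proofs: a new characterization of NP. \emph{J. ACM} 45(1), 1998.
\bibitem{ABS} P. Awasthi, A. Blum, and O. Sheffet. Center-based clustering under perturbation stability. \emph{Inform. Process. Lett.} 112, 2012.
\bibitem{BHW} M.-F. Balcan, N. Haghtalab, and C. White. $k$-center clustering under perturbation resilience. arXiv:1505.03924.
\bibitem{BLi} M.-F. Balcan and Y. Liang. Clustering under perturbation resilience. \emph{SIAM J. Comput.} 45(1), 2016.
\bibitem{BW} M.-F. Balcan and C. White. Clustering under local stability: bridging the gap between worst-case and beyond worst-case analysis. arXiv:1705.07157.
\bibitem{BL} Y. Bilu and N. Linial. Are stable instances easy? \emph{Combin. Probab. Comput.} 21(5), 2012.
\bibitem{CG} C. Chekuri and S. Gupta. Perturbation resilient clustering for $k$-center and related problems via LP relaxations. arXiv:1806.04202.
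\bibitem{CGH} J. Chuzhoy, S. Guha, E. Halperin, S. Khanna, G. Kortsarz, R. Krauthgamer, and J. Naor. Asymmetric $k$-center is $\log^* n$-hard to approximate. \emph{J. ACM} 52(4), 2005.
\bibitem{Fei} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM} 45(4), 1998.
\bibitem{FJ} U. Feige and S. Jozeph. Separation between estimation and approximation. \emph{ITCS}, 2015.
\bibitem{Gon} T. Gonzalez. Clustering to minimize the maximum intercluster distance. \emph{Theoret. Comput. Sci.} 38, 1985.
\bibitem{HKK} E. Halperin, G. Kortsarz, and R. Krauthgamer. Tight lower bounds for the asymmetric $k$-center problem. ECCC TR03-035, 2003.
\bibitem{HS} D. Hochbaum and D. Shmoys. A best possible heuristic for the $k$-center problem. \emph{Math. Oper. Res.} 10(2), 1985.
\bibitem{LY} C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. \emph{J. ACM} 41(5), 1994.
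\bibitem{ORSS} R. Ostrovsky, Y. Rabani, L. Schulman, and C. Swamy. The effectiveness of Lloyd-type methods for the $k$-means problem. \emph{J. ACM} 59(6), 2012.
\bibitem{PV} R. Panigrahy and S. Vishwanathan. An $O(\log^* n)$ approximation algorithm for the asymmetric $p$-center problem. \emph{J. Algorithms} 27(2), 1998.
\bibitem{Raz} R. Raz. A parallel repetition theorem. \emph{SIAM J. Comput.} 27(3), 1998.
\end{thebibliography}

\end{document}
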